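# A SHORT PROOF OF THE ORACLE INEQUALITY FOR BLOCKWISE CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A blockwise-shrinkage estimator of a conditional density adapts to smoothness and discards irrelevant covariates because its risk is close to that of an oracle. Efromovich proved the corresponding oracle inequality for a bounded conditional density and a known design density bounded away from zero, under growth and summability conditions on blocks and thresholds. His proof relies on decoupling and on the Giné–Latała–Zinn inequalities for U-statistics. This article gives an elementary and self-contained proof, based on one pointwise inequality and one stopped martingale. It admits blocks of length $O(n^{1/2})$ in place of $O(n^{1/3})$, and it needs no pairing of sines with cosines. If the oracle's risk decreases more slowly than $n^{-1}$, the ratio of the two risks tends to one, provided that blocks and thresholds either do not vary with $n$ or satisfy a uniformity condition. An example shows that this proviso cannot be omitted.

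KEY WORDS: Blockwise shrinkage; Dimension reduction; Martingale; Nonparametric; Oracle inequality; U-statistic.

## 1. INTRODUCTION

Suppose that we observe $n\ge2$ independent copies $Z_l=(Y_l,X_l)$ of $Z=(Y,X)$. The response $Y$ lies in $[0,1]$. The predictor $X=(U_1,U_2,V)$ consists of two continuous covariates in $[0,1]$ and a categorical covariate in $\{0,\dots,m'\}$, and it has a known design density $p(x)$. The aim is to estimate the conditional density $f(y|x)$. Our main reference is Efromovich's article *Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application*, abbreviated DR. Its Theorem 1 bounds the risk of a data-driven estimator by an almost unit multiple of an oracle's risk, plus a remainder of order $n^{-1}$.

The difficulty is to show that a block of Fourier coefficients with almost no signal is retained with exponentially small probability. The decision to retain a block is made by a U-statistic. DR decouples this statistic by the theorem of de la Peña and Montgomery-Smith (1995) and splits it into three parts. Two parts are treated by Bernstein's inequality. The third is treated by the inequalities of Giné, Latała and Zinn (2000), after four norms of its kernel have been estimated. The loss is then bounded through several further decompositions.

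The closest related result, the univariate oracle inequality of Efromovich (2008), rests on the same two external theorems. Gaussian versions are given in Cavalier and Tsybakov (2001) and Efromovich (2004), and Rigollet (2006) studies the blockwise Stein estimator of a density. Klopp and Noskov (2026) use a vector Bernstein inequality to treat block thresholding on manifolds. Their oracle inequality has a different benchmark and leading constant 9, so it does not give the sharp comparison needed here.

Two observations allow us to dispense with the external theorems and with the estimates that prepare for them.

* The squared distance between estimator and oracle on a block is bounded *pointwise* in terms of the absolute value of a single centered statistic. No random denominator remains, and only the variance of that statistic is needed.
* The centered U-statistic, *including its linear part*, is a multiple of the martingale part of the squared length of a random walk. Until this martingale crosses a given level, the walk is short, and hence the martingale's increments are small. The required tail bound then follows from $e^z\le1+z+z^2$, $|z|\le1$.

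The general plan of comparing estimator and oracle block by block, with weak and strong blocks separated, is Efromovich's. Martingale representations of U-statistics are classical (see Hall 1984), and Houdré and Reynaud-Bouret (2003) derive exponential inequalities from them with the help of Talagrand's inequality. The martingale expansion of a squared norm is also standard; see, for instance, Oliveira (2013, Section 4.4). The exponential moment argument is that of Freedman (1975). The device of stopping a martingale whose level controls its own variance is used for linear bandits by Dani, Hayes and Kakade (2008). No result from these papers is invoked below.

Sections 2 and 3 define the oracle and the estimator. Section 4 states the oracle inequality and the two lemmas behind it. Section 5 gives an example in which the blocks vary with $n$. The Appendix contains the proofs.

## 2. ORACLE

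Let $\lambda$ be the uniform probability measure on $[0,1]^3\times\{0,\dots,m'\}$, and let $\|\cdot\|$ be the norm of $L_2(\lambda)$. Put $w:=(m'+1)p$. Then $Z$ has density $wf$ with respect to $\lambda$, and $\int w\,d\lambda=1$.

The bases are those of DR. For the response, $\varphi_0=1$, $\varphi_{2j-1}(y)=2^{1/2}\sin(2\pi jy)$ and $\varphi_{2j}(y)=2^{1/2}\cos(2\pi jy)$. For a continuous covariate, $\psi_0=1$ and $\psi_j(u)=2^{1/2}\cos(\pi ju)$. For the categorical covariate, $\phi_0=1,\phi_1,\dots,\phi_{m'}$ are orthonormal under equal weights $(m'+1)^{-1}$, so that $\phi_j^2\le m'+1$. For $\nu=(j,j_1,j_2,j_3)$ set $g_\nu:=\varphi_j(y)\psi_{j_1}(u_1)\psi_{j_2}(u_2)\phi_{j_3}(v)$. The Fourier coefficients of $f$ and their unbiased estimates are

$$\theta_\nu:=\int fg_\nu\,d\lambda,\qquad \tilde\theta_\nu:=n^{-1}\sum_{l=1}^n g_\nu(Z_l)/w(X_l).\tag{1}$$

Among the indices with $j=0$, only $(0,0,0,0)$ has a nonzero coefficient, and the others are discarded. The remaining indices form eight groups, according to which of $j_1,j_2,j_3$ vanish. The $i$th group is partitioned into blocks $B_{ik}$, $k=1,2,\dots$, with lengths (cardinalities) $L_{ik}$, and its first $K_i$ blocks are used. Blocks and cutoffs are nonrandom and may depend on $n$. We write $\sum_{i,k}$ for $\sum_{i=1}^8\sum_{k=1}^{K_i}$.

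When a single block $B$ is discussed, the subscripts $i,k$ are omitted, and

$$\theta:=(\theta_\nu)_{\nu\in B},\qquad \tilde\theta:=(\tilde\theta_\nu)_{\nu\in B},\qquad \xi_l:=(g_\nu(Z_l)/w(X_l))_{\nu\in B}$$

are vectors in $\mathbb R^L$, with Euclidean norm $|\cdot|$. Thus $E\xi_l=\theta$, and $\tilde\theta$ is the average of the $\xi_l$. Set

$$\Theta:=L^{-1}|\theta|^2,\qquad \tilde\Theta:=L^{-1}|\tilde\theta|^2,\qquad \sigma^2:=L^{-1}E|\xi_1-\theta|^2.\tag{2}$$

The oracle shrinks the block by the factor

$$\mu:=\frac{\Theta}{E\tilde\Theta}=\frac{\Theta}{\Theta+n^{-1}\sigma^2}\in[0,1],\tag{3}$$

and it is given by

$$\tilde f^*:=\sum_{i,k}\mu_{ik}\sum_{\nu\in B_{ik}}\tilde\theta_\nu g_\nu.\tag{4}$$

Because $(1-\mu)\Theta=n^{-1}\mu\sigma^2$, its risk on one block is

$$r:=E|\mu\tilde\theta-\theta|^2=n^{-1}L\mu^2\sigma^2+(1-\mu)^2L\Theta=n^{-1}L\mu\sigma^2=(1-\mu)L\Theta.\tag{5}$$

## 3. ESTIMATOR

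The functional $\Theta$ has the unbiased estimate

$$\hat\Theta:=\frac{2}{n(n-1)L}\sum_{1\le q<l\le n}\langle\xi_q,\xi_l\rangle.\tag{6}$$

Given thresholds $t_{ik}>0$, the estimator of DR is

$$\tilde f:=\sum_{i,k}\tilde\mu_{ik}\sum_{\nu\in B_{ik}}\tilde\theta_\nu g_\nu,\qquad \tilde\mu_{ik}:=\frac{\hat\Theta_{ik}}{\tilde\Theta_{ik}}\,I(\hat\Theta_{ik}>t_{ik}n^{-1}).\tag{7}$$

The mean integrated squared errors to be compared are

$$R_n:=E\|\tilde f-f\|^2,\qquad R_n^*:=E\|\tilde f^*-f\|^2.$$

## 4. ORACLE INEQUALITY

**Assumption 1.** *There are constants $C_1<\infty$ and $C_2>0$ such that $f\le C_1$ and $p\ge C_2$.*

The blocks in use are required to satisfy

$$L_{ik}\le C^*n^{1/2},\qquad k\le K_i.\tag{8}$$

This is weaker than condition (14) of DR, which has $n^{1/3}$ on the right. Condition (15) of DR, which places each sine in the same block as its cosine, is not needed.

**Assumption 2.** *The thresholds are bounded by a constant $\bar t\ge1$, they satisfy $\max_i t_{ik}\to0$ as $k\to\infty$, and for every $\alpha>0$*

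$$S(\alpha):=\sup_n\sum_{i,k}L_{ik}^{3/4}\exp(-\alpha t_{ik}^2L_{ik})<\infty.\tag{9}$$

This is Assumption 2 of DR, with the uniformity of its bounds in $n$ written out. The convergence of the thresholds is used only in the form

$$\sup_n\sum_{i,k}L_{ik}I(t_{ik}>\beta)<\infty\quad\text{for every }\beta>0.\tag{10}$$

If only the cutoffs depend on $n$, then (10) follows from Assumption 2. If blocks or thresholds also vary with $n$, we take (10) as the meaning of that convergence. DR uses this property tacitly when it sums its bound (A.46) over the blocks, and Section 5 shows that the last assertion of the theorem can fail without it.

Below, $C$ denotes positive constants depending only on $C_1,C_2,C^*,\bar t$ and $m'$.

**Theorem 1. (Oracle Inequality.)** *Let Assumptions 1–2 and (8) hold. Then there are a finite constant $C_*$, depending only on the constants in these assumptions and on $m'$, and numbers $0\le\delta_n(f)\le C$, such that for all $n\ge2$ and all $c>0$*

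$$R_n\le(1+c)(1+\delta_n(f))R_n^*+(1+c^{-1})C_*n^{-1}.\tag{11}$$

*Further, if $nR_n^*\to\infty$ and (10) holds, then $\delta_n(f)\to0$ as $n\to\infty$. Condition (10) is automatic when blocks and thresholds do not depend on $n$.*

Neither $\delta_n(f)$ nor $C_*$ depends on $c$. The proof bounds the distance between $\tilde f$ and $\tilde f^*$, so it also compares their risks in the opposite direction.

**Corollary 1.** *Let Assumptions 1–2, (8) and (10) hold, and let $nR_n^*\to\infty$. Then $R_n/R_n^*\to1$.*

The theorem follows from two statements about a single block. In both, Assumption 1 holds, $L\le C^*n^{1/2}$ and $0<t\le\bar t$.

**Lemma 1.** *We have*

$$\operatorname{Var}(\hat\Theta)\le C(1+n\Theta)n^{-2}L^{-1}.\tag{12}$$

*Moreover, there is a constant $a>0$, depending only on $C_1,C_2,C^*$ and $\bar t$, such that*

$$\Pr(\hat\Theta>t/n)\le\exp(-2at^2L)\quad\text{whenever }n\Theta\le t/2.\tag{13}$$

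**Lemma 2.** *Put $\Delta:=E|(\tilde\mu-\mu)\tilde\theta|^2$ and $\varepsilon:=t+(1+t^2L)^{-1/2}$. Then*

$$\Delta\le C\varepsilon r+Cn^{-1}L^{1/2}\exp(-at^2L).\tag{14}$$

**Remark 1.** Dimension reduction can be read off from (14). If $f$ does not depend on a covariate, then $r=0$ for every block involving that covariate. By (9), all such blocks together contribute $O(n^{-1})$ to $R_n$.

**Remark 2.** The proofs apply without change when the cosine basis is used for the response, as it is in the numerical work of DR.

## 5. EXAMPLE WITH VARYING BLOCKS

This section is not needed for the proof of Theorem 1. It shows that $\delta_n(f)\to0$ cannot be asserted for arbitrary blocks that vary with $n$.

Take the uniform design $w\equiv1$ and $f(y|x)=1+\frac14\sum_{j\ge1}j^{-3/2}\varphi_j(y)$, which takes values in $(0,2)$. Put $J:=\lceil n^{1/3}\rceil$. In the group of indices $(j,0,0,0)$ use two blocks: $B_{11}$ with $0\le j\le2J$, and $B_{12}$ with $2J<j\le4J$. In each other group use one fixed sine–cosine pair. Let $t_{11}\in(0,1)$ be a small constant, let $t_{12}=1$, and let $t_{ik}=1/k$ otherwise.

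Assumptions 1–2 hold, as do conditions (14)–(15) of DR, but (10) fails. By (5), and because $\sum_{j>4J}j^{-3}$ is of order $n^{-2/3}$, the risk $R_n^*$ is of exact order $n^{-2/3}$.

On $B_{12}$ we have $n\Theta\to3/1024<t_{12}/2$. By (13), the estimator discards this block with probability tending to one, so its risk there is at least $(1-o(1))L\Theta$. The oracle's risk is $(1-\mu)L\Theta$, with $\mu$ bounded away from zero. For large $n$ the estimator's risk on this block therefore exceeds the oracle's by at least $c_0n^{-2/3}$, where $c_0>0$ does not depend on $t_{11}$.

On $B_{11}$, the triangle inequality and (14) show that the estimator's risk is at least

$$r-2(r\Delta)^{1/2}\ge r-(Ct_{11}^{1/2}+o(1))n^{-2/3}.$$

On the other blocks in use the oracle makes no error, and beyond the cutoffs the two errors coincide. Hence $\liminf R_n/R_n^*>1$ if $t_{11}$ is small enough. For small $c$ this is incompatible with (11) and $\delta_n(f)\to0$.

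## CONCLUSION

The fluctuations of the estimator are controlled by two properties of a block: its summands have squared length $O(L)$, and their second moment in every direction is $O(1)$. These properties give both the variance and the tail of the U-statistic through one martingale. A pointwise inequality, together with a lower bound on the noise level, converts the two bounds into the oracle inequality.

## APPENDIX: PROOFS

Put $b:=\max(1,\,8C_2^{-2},\,C_1C_2^{-1})$. We have $g_\nu^2\le8(m'+1)$ and $w\ge(m'+1)C_2$, and the $g_\nu$ are orthonormal. Hence, for every $u\in\mathbb R^L$,

$$|\xi_l|^2\le bL,\qquad E\langle u,\xi_l\rangle^2=\int\Big(\sum_{\nu\in B}u_\nu g_\nu\Big)^2\frac fw\,d\lambda\le b|u|^2.\tag{A.1}$$

In particular $\sigma^2\le b$, and the centered vectors $\eta_l:=\xi_l-\theta$ satisfy $|\eta_l|^2\le4bL$ and $E\langle u,\eta_l\rangle^2\le b|u|^2$.

**Proof of Lemma 1.** Let $\mathcal F_l:=\sigma(Z_1,\dots,Z_l)$. Define a random walk started at $(n-1)\theta$, and a martingale, by

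$$T_l:=(n-1)\theta+\sum_{q\le l}\eta_q,\qquad M_l:=\sum_{q\le l}\langle T_{q-1},\eta_q\rangle,\qquad 0\le l\le n.$$

Substituting $\xi_l=\theta+\eta_l$ in (6), and expanding $|T_{q-1}+\eta_q|^2$, we obtain

$$\hat\Theta-\Theta=\frac{2M_n}{n(n-1)L},\qquad |T_l|^2=(n-1)^2L\Theta+2M_l+\sum_{q\le l}|\eta_q|^2.\tag{A.2}$$

Martingale increments are orthogonal, so

$$EM_n^2\le b\sum_{l=1}^nE|T_{l-1}|^2\le bn(n^2L\Theta+nbL).$$

This gives (12).

Now let $n\Theta\le t/2$, and put $x:=(n-1)tL/4$. By (A.2), $\hat\Theta>t/n$ implies $M_n>x$. Let $\tau$ be the first $l$ with $M_l>x$, or $n$ if there is none. Then $M_n>x$ implies $M_\tau>x$.

The event $\{\tau\ge l\}$ belongs to $\mathcal F_{l-1}$. On it $M_{l-1}\le x$, and (A.2) yields

$$|T_{l-1}|^2\le ntL/2+2x+4bnL\le AnL,\qquad A:=\bar t+4b.$$

Therefore the martingale differences $d_l:=\langle T_{l-1},\eta_l\rangle I(\tau\ge l)$, whose sum is $M_\tau$, satisfy

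$$|d_l|\le An^{1/2}L\le AC^*n,\qquad E(d_l^2\,|\,\mathcal F_{l-1})\le A^2nL.$$

Take $s:=\kappa t/n$ with $\kappa:=\min\{(AC^*\bar t)^{-1},(16A^2)^{-1}\}$. Then $|sd_l|\le1$, and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $E(e^{sd_l}|\mathcal F_{l-1})\le\exp(s^2A^2nL)$. By successive conditioning and Markov's inequality,

$$\Pr(M_\tau>x)\le\exp(-sx+s^2A^2n^2L)\le\exp\{-(\kappa/8-\kappa^2A^2)t^2L\}\le\exp(-\kappa t^2L/16).$$

This is (13) with $a=\kappa/32$. ∎

**Proof of Lemma 2.** *Step 1: a pointwise inequality.* Let $\hat D:=(nL)^{-1}\sum_l|\xi_l|^2$. Expanding $|\tilde\theta|^2$ gives

$$\tilde\Theta=(1-n^{-1})\hat\Theta+n^{-1}\hat D.\tag{A.3}$$

By convexity $\tilde\Theta\le\hat D$. Hence $\hat\Theta\le\tilde\Theta$, and so $\tilde\mu\in[0,1]$. Introduce

$$W:=\hat\Theta-\mu\tilde\Theta,\qquad G:=\{\hat\Theta>t/n\}.$$

On $G$ we have $(\tilde\mu-\mu)\tilde\Theta=W$ and $|\tilde\mu-\mu|\le1$. Off $G$ we have $\tilde\mu=0$ and $\mu\tilde\Theta=\hat\Theta-W\le t/n+|W|$. In both cases

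$$(\tilde\mu-\mu)^2\tilde\Theta\le\mu t/n+(\mu+I(G))|W|.\tag{A.4}$$

*Step 2: expectations.* By (3), $EW=0$. Put $D:=E\hat D$. By (A.1), $D\le b$ and $\operatorname{Var}(\hat D)\le b^2/n$. By (A.3), $\mu=n\Theta/[(n-1)\Theta+D]$ and $W=\gamma\hat\Theta-\mu\hat D/n$, where

$$\gamma:=1-(1-n^{-1})\mu=\frac{D}{(n-1)\Theta+D}\le\frac{2b}{1+n\Theta}.$$

Using (12) and $L\le C^*n$, we get

$$EW^2\le2\gamma^2\operatorname{Var}(\hat\Theta)+2b^2n^{-3}\le Cn^{-2}L^{-1}.$$

Multiply (A.4) by $nL$, take expectations, and apply the Cauchy–Schwarz inequality:

$$n\Delta\le tL\mu+CL^{1/2}\big[\mu+\Pr(G)^{1/2}\big].\tag{A.5}$$

If $t^2L\le\bar t^{\,2}$, the right side of (A.5) is at most $CL^{1/2}$, while $\exp(-at^2L)\ge\exp(-a\bar t^{\,2})$. Then (14) holds.

Assume from now on that $t^2L>\bar t^{\,2}$, which implies $t^2L>1$ and $L\ge2$. Either $n\Theta\le t/2$ and (13) applies, or $n\Theta>t/2$ and (3) gives $\mu\ge t/(\bar t+2b)$. In either case

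$$\mu+\Pr(G)^{1/2}\le C\mu/t+\exp(-at^2L).$$

Since $(t^2L)^{-1/2}\le2^{1/2}(1+t^2L)^{-1/2}$, inequality (A.5) becomes

$$n\Delta\le C\varepsilon L\mu+CL^{1/2}\exp(-at^2L).$$

By (5), $nr=L\mu\sigma^2$. It remains to show that $\sigma^2\ge1/C$.

*Step 3: the noise level.* Under the uniform law on $[0,1]$, all $\varphi_j$ with $j\ge1$ have the same continuous (arcsine) distribution. Choose $\omega>0$ such that this distribution gives mass at most $1/(2C_1)$ to every interval of length $2\omega$. Since $f\le C_1$, the conditional probability, given $X$, that $\varphi_j(Y)$ lies within $\omega$ of its conditional mean is at most $1/2$. Thus $\operatorname{Var}(\varphi_j(Y)|X)\ge\omega^2/2$.

Write $g_\nu=\varphi_j(y)h(x)$, where $\int h^2d\lambda=1$ and $h^2\le4(m'+1)$. For $j\ge1$,

$$\operatorname{Var}\Big(\frac{g_\nu(Z)}{w(X)}\Big)\ge\frac{\omega^2}2\int\frac{h^2}{w}\,d\lambda\ge\frac{\omega^2}2\Big(\int|h|\,d\lambda\Big)^2\ge\frac{\omega^2}{8(m'+1)}.$$

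The middle step is the Cauchy–Schwarz inequality with $\int w\,d\lambda=1$. The last step uses $1\le\sup|h|\int|h|\,d\lambda$. At most one of the $L\ge2$ indices in $B$ has $j=0$, so $\sigma^2\ge\omega^2/[16(m'+1)]$. ∎

**Proof of Theorem 1 and Corollary 1.** Bessel's inequality gives $\sum_{i,k}r_{ik}\le R_n^*$. Hence

$$\rho_n:=\frac1{R_n^*}\sum_{i,k}\varepsilon_{ik}r_{ik}\le\bar t+1,$$

where we set $\rho_n:=0$ if $R_n^*=0$. Summing (14) over the blocks, we obtain

$$E\|\tilde f-\tilde f^*\|^2=\sum_{i,k}\Delta_{ik}\le C\rho_nR_n^*+C_*n^{-1},\qquad C_*:=CS(a).$$

By the triangle inequality,

$$\big|R_n^{1/2}-(R_n^*)^{1/2}\big|\le(C\rho_nR_n^*)^{1/2}+(C_*/n)^{1/2}.\tag{A.6}$$

Define $1+\delta_n(f):=[1+(C\rho_n)^{1/2}]^2$, which is bounded. Then (11) follows from (A.6) and the inequality $(u+v)^2\le(1+c)u^2+(1+c^{-1})v^2$.

Finally, let (10) hold and let $nR_n^*\to\infty$. Fix $\beta>0$. A block with $\varepsilon_{ik}>2\beta$ has either $t_{ik}>\beta$ or $t_{ik}^2L_{ik}<\beta^{-2}$. By (10), the total length of the blocks of the first kind is bounded in $n$. By (9), the blocks of the second kind satisfy

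$$\Big(\sum L_{ik}\Big)^{3/4}\le\sum L_{ik}^{3/4}\le\exp(\beta^{-2})S(1).$$

So the total length of the blocks with $\varepsilon_{ik}>2\beta$ is at most some $N_\beta$ that does not depend on $n$. Since $r_{ik}\le bL_{ik}/n$ by (5),

$$\rho_n\le2\beta+\frac{(\bar t+1)bN_\beta}{nR_n^*}.$$

Let $n\to\infty$ and then $\beta\to0$. We get $\rho_n\to0$, and therefore $\delta_n(f)\to0$. Dividing (A.6) by $(R_n^*)^{1/2}$ gives $R_n/R_n^*\to1$. ∎

## References

Cavalier, L. and Tsybakov, A.B. (2001), "Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation," *Mathematical Methods of Statistics*, 10, 247–282.

Dani, V., Hayes, T.P. and Kakade, S.M. (2008), "Stochastic Linear Optimization Under Bandit Feedback," *Proceedings of the 21st Annual Conference on Learning Theory*, 355–366.

de la Peña, V. and Montgomery-Smith, S. (1995), "Decoupling Inequalities for the Tail Probabilities of Multivariate U-Statistics," *The Annals of Probability*, 23, 806–816.

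Efromovich, S. (DR), "Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application," manuscript, University of Texas at Dallas.

Efromovich, S. (2004), "Oracle Inequalities for Efromovich–Pinsker Blockwise Estimates," *Methodology and Computing in Applied Probability*, 6, 303–322.

Efromovich, S. (2008), "Adaptive Estimation of and Oracle Inequalities for Probability Densities and Characteristic Functions," *The Annals of Statistics*, 36, 1127–1155.

Freedman, D.A. (1975), "On Tail Probabilities for Martingales," *The Annals of Probability*, 3, 100–118.

Giné, E., Latała, R. and Zinn, J. (2000), "Exponential and Moment Inequalities for U-Statistics," *High Dimensional Probability II, Progress in Probability*, 47, 13–38.

Hall, P. (1984), "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis*, 14, 1–16.

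Houdré, C. and Reynaud-Bouret, P. (2003), "Exponential Inequalities, with Constants, for U-Statistics of Order Two," *Stochastic Inequalities and Applications, Progress in Probability*, 56, 55–69.

Klopp, O. and Noskov, F. (2026), "Density Estimation on Compact Manifolds Under Intrinsic Spectral Block Variation," arXiv:2608.12637.

Oliveira, R.I. (2013), "The Lower Tail of Random Quadratic Forms, with Applications to Ordinary Least Squares and Restricted Eigenvalue Properties," arXiv:1312.2903.

Rigollet, P. (2006), "Adaptive Density Estimation Using the Blockwise Stein Method," *Bernoulli*, 12, 351–370.
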